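# Borrowing across co-primary outcomes in stepped wedge designs when effects on the other outcomes vary over time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stepped wedge cluster randomized trial, a multivariate linear mixed model can estimate the intervention effect on one outcome more precisely than a univariate model. In doing so, it assumes that the effects on all other outcomes are constant over time. In this article, we ask how much of the gain remains without that assumption. We consider any number of normal outcomes, with equal cluster-period sizes, exchangeable between-period correlation, and known but unstructured variance components. For the standard design, we show that whenever the multivariate model gains anything, time-varying effects on the other outcomes can drive the type I error of the intersection-union test arbitrarily close to one. We then derive in closed form the most precise estimator that is unbiased whatever those effects are. In the standard design, it retains at least one half of the gain in information and more than 85% of the total information of the multivariate model. The constant one half is sharp, and protecting only against linear trends in exposure time cannot raise it to 6/11. Finally, we give a randomization test that controls the type I error under the sharp null without an outcome model, and attains the same efficiency asymptotically when its working covariance is consistent.

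## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times. The standard design has $S$ equally sized sequences and $S+1$ periods, with one sequence crossing over after each of the first $S$ periods (Figure 1). A single continuous outcome is usually analyzed with a linear mixed model that has period effects, a constant intervention effect, and random effects that determine the intracluster correlation coefficients (ICCs) [1–3].

| | Period 1 | Period 2 | Period 3 | Period 4 | Period 5 |
|---|:-:|:-:|:-:|:-:|:-:|
| Sequence 1 | 3 | **[0]** | **[1]** | **[2]** | **[3]** |
| Sequence 2 | 1 | 2 | **[−1]** | **[0]** | **[1]** |
| Sequence 3 | −1 | 0 | 1 | **[−2]** | **[−1]** |
| Sequence 4 | −3 | −2 | −1 | 0 | **[−3]** |

**Figure 1.** A standard design, with intervention cells in brackets. Up to a common factor, the entries are the weights with which one endpoint enters the multivariate estimate of the effect on another (Appendix B).

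Many trials have several co-primary outcomes. Davis-Plourde, Taljaard and Li [4] developed power calculations for such SW-CRTs using a multivariate linear mixed model (MLMM) and the intersection-union test (IU-test), which requires significance on every endpoint. Under common ICCs, they proved that the MLMM estimates each effect at least as precisely as a separate analysis, and usually more precisely. No such gain arises in a parallel-arm trial with equal cluster sizes.

The gain comes from letting the other endpoints enter the estimate through a contrast that has mean zero if their effects are constant. However, the IU-test must guard against an intervention that does nothing to one endpoint while acting strongly on the rest. An effect that is absent is automatically constant, whereas an effect that is present may build up or wane. This raises the question we study: *how much of the gain can be kept if nothing is assumed about the effects on the other endpoints?*

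For a single endpoint, Kenny et al. [5] showed that ignoring variation with exposure time can cause severe bias. Lee et al. [6] and Halkiewicz and Alexeev [7] developed this further, and Davis-Plourde et al. [4] anticipated similar problems for the MLMM. That misspecification can spread between jointly fitted equations is classical [8], and Wolf et al. [9,10] found such a trade-off when borrowing from secondary endpoints in individually randomized trials. The closest work on remedies uses data collected before crossover. Roth and Sant'Anna [11] derived optimal adjustments for pre-treatment outcomes in randomized rollouts. Li et al. [12] obtained an efficiency bound that uses pre-crossover histories, including surrogates, by following the rollout one period at a time. We use the same idea. To our knowledge, the precision available in this way has not been compared with that of the constant-effect MLMM, and the sharp comparisons below are new.

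In this article, we answer the question under the covariance model of Davis-Plourde et al., which we restate in Section 2. In Section 3, we derive a variance formula that covers any linear model shared by the effects on the other endpoints. For the standard design, we use it to show that the full gain is incompatible with type I error control, whereas half of the gain can always be kept. We also construct a randomization test. Sections 4 and 5 revisit the data example and simulation scenarios of Davis-Plourde et al., and Section 6 concludes.

## 2 Modelling Time-Varying Effects on Multivariate Outcomes in SW-CRTs

Consider a cross-sectional SW-CRT with $I$ clusters, $T$ periods, $N$ subjects per cluster-period and $L\ge2$ outcomes. Cluster $i$ spends its first $c_i$ periods under control, so its intervention indicator is $X_{ij}=\mathbb I(j>c_i)$. The $n_s$ clusters with $c_i=s$ form sequence $s$. We model the vector of cluster-period means as

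$$
\bar Y_{ij}=\beta_j+X_{ij}\theta_{c_ij}+u_i+\epsilon_{ij},\qquad u_i\sim N_L(0,\Sigma),\quad \epsilon_{ij}\sim N_L(0,A),\tag{1}
$$

where the random terms are independent and $\theta_{sj}$ is the vector of effects for sequence $s$ in period $j$. In the notation of [4], $\Sigma=\Sigma_b$ and $A=\Sigma_s+\Sigma_\epsilon/N$, and the MLMM is the case $\theta_{sj}\equiv\delta$. Both matrices are positive definite and otherwise unrestricted. As is usual at the design stage, we treat them as known unless stated otherwise.

We fix a target endpoint $l$ with constant effect $\delta_l$. Constancy is no restriction under the hypothesis $H_{0l}$ of no effect on that endpoint. The null hypothesis of the IU-test is $\bigcup_lH_{0l}$.

An analysis is specified by a linear space $\mathcal N\subseteq\mathbb R^{IT}$ in which the mean vector of each other endpoint is assumed to lie. We require $\mathcal N$ to contain the period effects and $X=(X_{ij})$. Table 1 lists four choices.

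**Table 1.** Four analyses of the target endpoint.

| Analysis | Mean space $\mathcal N$ for each other endpoint |
|---|---|
| Joint (the MLMM) | Period effects and a constant effect |
| Linear | Period effects and an effect linear in exposure time $j-c_i$, with intercept |
| Protected | Period effects and unrestricted effects $\theta_{sj}$ |
| Separate | All of $\mathbb R^{IT}$, so the other endpoints are ignored |

Let $\xi\in\mathbb R^I$ have entries $\xi_i=\bar c-c_i$, and define the design constants

$$
a=\sum_{i,j}(X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\bar X_{\cdot\cdot})^2,\qquad b=\frac{\|\xi\|^2}{T},\qquad \lambda=\frac{Ta}{a+b}.
$$

We assume $a,b>0$. Let $Q$ be the $(L-1)\times L$ matrix with rows $e_k^\top-(A_{kl}/A_{ll})e_l^\top$ for $k\ne l$, where $e_k$ is the $k$th unit vector. Put $v=Q\Sigma e_l$ and, for $x\ge0$,

$$
\begin{gathered}
\kappa(x)=\{Q(A+x\Sigma)Q^\top\}^{-1}v,\qquad \tau^2(x)=\Sigma_{ll}-x\,v^\top\kappa(x),\\
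g(x)=\frac1{A_{ll}+T\tau^2(x)},\qquad F(x)=\frac a{A_{ll}}+b\,g(x).
\end{gathered}\tag{2}
$$

For integer $x$, $\tau^2(x)$ is the variance of the target's cluster effect that remains after observing $Q\bar Y_{ij}$ for $x$ control periods. The function $F$ is constant if $v=0$ and strictly increasing otherwise (Lemma 1 in Appendix A).

## 3 Design Considerations: Precision and Type I Error with Multivariate Outcomes

### 3.1 Variance of the Intervention Effect Estimator and Power Formula

Let $K$ be the $IT\times I$ matrix of cluster indicators and $\Pi$ the orthogonal projection onto $\mathcal N^\perp$. Let $f_\nu$ be orthonormal eigenvectors of $C=K^\top\Pi K$, with eigenvalues $x_\nu$. We define $\mu_{\mathcal N}$ as the probability distribution with mass $(f_\nu^\top\xi)^2/\|\xi\|^2$ at $x_\nu$. It does not depend on the ICCs or on $L$. Eigenanalyses of this kind are familiar from incomplete block designs [13]. Here one yields the following Theorem (proof in Appendix A).

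**Theorem 1.** *Under the covariance structure of (1) and the mean space $\mathcal N$, the minimum variance unbiased estimator of $\delta_l$ is normal with variance $1/\mathcal I_{\mathcal N}$, where*

$$
\mathcal I_{\mathcal N}=\int F\,d\mu_{\mathcal N}.
$$

*No level-$\alpha$ test of $H_{0l}$ in this model has power above $\Phi(\delta_l\,\mathcal I_{\mathcal N}^{1/2}-z_{1-\alpha})$ at any $\delta_l>0$, and the Wald test attains this power. In particular,*

$$
\mathcal I^{\rm sep}=F(0),\qquad \mathcal I^{\rm joint}=F(\lambda).
$$

Theorem 1 shows that the MLMM treats the other endpoints as being worth $\lambda$ periods of control data. We call $\mathcal I^{\rm joint}-\mathcal I^{\rm sep}$ the *gain*. It is positive exactly when $v\neq0$, and in that case we call $(\mathcal I_{\mathcal N}-\mathcal I^{\rm sep})/(\mathcal I^{\rm joint}-\mathcal I^{\rm sep})$ the *share* retained by an analysis.

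### 3.2 Type I Error of the Joint Analysis

We next let the effect on each endpoint $k\ne l$ be a function $\theta_k(e)$ of exposure time $e$ (proof in Appendix B).

**Theorem 2.** *Under model (1) and the standard design with $S\ge2$, suppose that $H_{0l}$ holds. Then*

$$
\mathbb E\,\hat\delta_l^{\rm joint}=-\frac{b\lambda g(\lambda)}{F(\lambda)}\,\kappa(\lambda)^\top h,\qquad
h_k=\sum_{e=1}^{S-1}\frac{6e(S-e)(S-e+1)}{(S-1)S(S+2)}\{\theta_k(e+1)-\theta_k(e)\}.
$$

*If the gain for endpoint $l$ is positive, there are positive monotone effect curves on the other endpoints for which the IU-test based on the MLMM rejects with probability arbitrarily close to one. The same holds in the limit $I\to\infty$, with effects of order $I^{-1/2}$, if $A$ and $\Sigma$ are replaced by estimators that are consistent under the MLMM.*

Theorem 2 describes a failure that has no univariate counterpart, because a separate analysis is correctly specified under its own null hypothesis. The bias is of first order in $v$ while the gain is of second order, so a small gain can carry an appreciable bias.

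### 3.3 Unrestricted Effects on the Other Endpoints

Let $r_j=\#\{i:c_i\ge j\}$. We call $s$ a *step* if $n_s>0$ and $r_{s+1}>0$. For each step, define

$$
\omega_s=\frac{n_sr_{s+1}}{r_s},\qquad d_{sj}=\mathbb I(j>s)\frac{r_j}{r_{s+1}},\qquad m_s=\sum_{j=1}^Td_{sj},\qquad p_s=\frac{\omega_sm_s^2}{Tb}.
$$

Give each cluster with $c_i\ge s$ the score

$$
G_{is}=\sum_{j=1}^T\frac{d_{sj}-m_s/T}{A_{ll}}\,\bar Y_{ijl}+m_s\,g(s)\Big\{\frac1T\sum_{j=1}^T\bar Y_{ijl}-\kappa(s)^\top\sum_{j\le s}Q\bar Y_{ij}\Big\}.\tag{3}
$$

Let $\Delta_s$ be the mean score in sequence $s$ minus the mean score in all later sequences. These contrasts determine the protected analysis (proof in Appendix C).

**Theorem 3.** *Under model (1) with unrestricted effects on the other endpoints, the minimum variance unbiased estimator of $\delta_l$ and its information are*

$$
\hat\delta_l^{\rm prot}=\frac1{\mathcal I^{\rm prot}}\sum_s\omega_s\Delta_s,\qquad \mathcal I^{\rm prot}=\sum_sp_sF(s).
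$$

*This is the generalized least squares estimator obtained from the MLMM after deleting the intervention-period observations of every endpoint other than $l$.*

For co-primary outcomes, the analysis is repeated with each endpoint as the target, and the resulting IU-test has level $\alpha$ under (1). To calculate its power, write the score (3) for target $l$ as $w_{sl}^\top\bar Y_i$, where $\bar Y_i$ stacks the $T$ period vectors. The $L$ estimators are jointly normal with

$$
\operatorname{cov}(\hat\delta_l^{\rm prot},\hat\delta_k^{\rm prot})=\frac{\sum_s\omega_s\,w_{sl}^\top(\mathbf I_T\otimes A+\mathbf 1\mathbf 1^\top\otimes\Sigma)\,w_{sk}}{\mathcal I_l^{\rm prot}\,\mathcal I_k^{\rm prot}}.\tag{4}
$$

This matrix can replace $\Omega_\delta$ in the power formula of [4].

### 3.4 The Share of the Gain That Can Be Retained

We call a design *evenly stepped* if $S\ge2$ equally sized sequences have $c_i\in\{t_0,\dots,t_0+S-1\}$ and $T=t_0+S-1+t_1$. Such a design has $t_0\ge1$ periods with all clusters under control and $t_1\ge0$ with all under intervention. The standard design has $t_0=t_1=1$. Our main result is the following (proof in Appendix D).

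**Theorem 4.** *Under model (1), the following hold for every $L\ge2$ and all positive definite $A$ and $\Sigma$.*

*(i) In an evenly stepped design,*

$$
\mathcal I^{\rm prot}-\mathcal I^{\rm sep}\ \ge\ \frac{S-2+4t_0}{2(S-2)+4t_0+4t_1}\,\big(\mathcal I^{\rm joint}-\mathcal I^{\rm sep}\big).
$$

*For each such design the constant is the best possible, even for two endpoints with common ICCs. In the standard design it equals $1/2$ for every $S$, so that*

$$
\mathcal I^{\rm prot}\ge\tfrac12\big(\mathcal I^{\rm sep}+\mathcal I^{\rm joint}\big).
$$

*(ii) In the standard design, $\mathcal I^{\rm prot}\ge \mathrm{RE}^*\,\mathcal I^{\rm joint}$, where*

$$
\mathrm{RE}^*=\min_{y>0}\ \frac{2+y}{2+2y}\Big\{2-3\int_0^1\frac{(1-w)^2}{1+yw}\,dw\Big\}>0.85 .
$$

*No larger constant is valid for all $S$.*

Numerically, $\mathrm{RE}^*\approx0.855$. Information is proportional to the number of clusters. Hence, in the standard design and apart from rounding, matching the endpoint-specific precision of the MLMM takes less than 18% more clusters. Part (i) also shows the value of baseline data: with four sequences, a second baseline period raises the guaranteed share from $1/2$ to $5/8$.

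One might hope to keep much more by guarding against fewer departures, or by allocating clusters unequally. The next Theorem limits both possibilities (proof in Appendix D).

**Theorem 5.** *Under the covariance structure of (1), take infima over all $A$ and $\Sigma$ with positive gain.*

*(i) In the standard design, the infimum of the share retained by the linear analysis is at most $(6S-2)/(11S-2)$, which is less than $6/11$.*

*(ii) In any design with $n_s=n_{T-s}$ for all $s$, the infimum of the share retained by the protected analysis is at most $1/2$.*

Theorems 4 and 5 show that, in the standard design, nearly all of the worst-case cost of protection is paid for the first extra parameter. Allowing one slope for each other endpoint already lowers the guaranteed share from 100% to below 55%. Allowing arbitrary effects lowers it only to 50%.

### 3.5 A Randomization Test

The hypothesis $H_{0l}$ does not tell us what the other endpoints would have been under a different allocation. An ordinary permutation test is therefore unavailable, even for the protected estimator. Its steps can nevertheless be tested one at a time, following the sequential conditional randomization tests of Zhang and Zhao [14].

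Compute the scores (3) with positive definite working values of $A$ and $\Sigma$. At step $s$, there are $M_s=\binom{r_s}{n_s}$ ways to choose sequence $s$ from the clusters with $c_i\ge s$. Let $R_s$ be the rank, in increasing order, of the observed $\Delta_s$ among its $M_s$ possible values, with ties broken by a fixed ordering of the subsets. Define

$$
Z_l^*=\sum_s\pi_s^{1/2}\,\Phi^{-1}\Big(\frac{R_s}{M_s+1}\Big),\qquad
\pi_s=\frac{\omega_s\iota_s}{\sum_{s'}\omega_{s'}\iota_{s'}},\qquad
\iota_s=\frac{\sum_jd_{sj}^2-m_s^2/T}{A_{ll}}+\frac{m_s^2g(s)}T .
$$

The test rejects when $Z_l^*$ exceeds the $1-\alpha$ quantile of its distribution under independent uniform ranks. Its properties are as follows (proof in Appendix E).

**Theorem 6.** *(i) Suppose that clusters are completely randomized to sequences, that their outcomes depend only on their own sequence, and that control-period outcomes do not depend on the later crossover time. Suppose also that the working matrices do not depend on the allocation. If the intervention changes endpoint $l$ in no cluster-period, the test rejects with probability at most $\alpha$. Model (1) is not required.*

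*(ii) Under model (1), let $I\to\infty$ with $T$ fixed and with a positive limiting proportion of clusters in each sequence used. Suppose that the working matrices are fixed or computed from independent data, and converge in probability to the true ones. If $\delta_l(\mathcal I^{\rm prot})^{1/2}\to\zeta\in[0,\infty)$, the power converges to $\Phi(\zeta-z_{1-\alpha})$.*

Thus an IU-test whose level rests on randomization alone can attain, for each endpoint, the power bound of the protected analysis in large trials.

### 3.6 Extension to Closed-Cohort Designs

The closed-cohort model of [4] adds a subject effect with covariance $\Sigma_\gamma$. Its cluster-period means again follow (1), now with $\Sigma=\Sigma_b+\Sigma_\gamma/N$. Theorems 1–6 hold with this substitution.

## 4 Application to Data Example

Davis-Plourde et al. [4] used the IP-SDM study of shared decision-making in home care to plan a standard design with $I=16$, $T=5$ and $N=12$. The co-primary outcomes were social isolation and emotional reactions. Their planning values give

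$$
A=\begin{pmatrix}54.33&31.44\\31.44&71.97\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0.01&0\\0&4.74\end{pmatrix},
$$

with $a=6$, $b=4$, $\lambda=3$ and $(p_1,p_2,p_3)=(0.6,0.3,0.1)$.

For emotional reactions, the joint analysis has 0.53% more information than the separate analysis. The protected analysis has 0.27% more, a share of 51%, which is close to the bound in Theorem 4.

Now suppose that emotional reactions are unaffected, while the effect on social isolation rises by 0.30 standard deviations after the first period of exposure. By Theorem 2, the joint estimate for emotional reactions is biased by 0.127 standard errors. Its one-sided 5% test then rejects with probability 6.5%. The error rate of the IU-test approaches this value as the initial effect on social isolation increases.

## 5 A Numerical Study

We evaluated our formulas for the nine five-period scenarios in the simulation study of [4], taking endpoint 1 as the target. The calculations use known variance components and normal critical values, and involve no simulation. The effect on endpoint 2 rises or falls by $h$ standard deviations after the first period of exposure, where $h$ is its effect size in that scenario. Three scenarios have $v=0$ and hence neither gain nor bias. Table 2 shows the other six, followed by an added scenario with strongly correlated cluster effects.

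**Table 2.** Gain in information relative to the separate analysis, and rejection rate of the joint test for endpoint 1 under $H_{01}$ at nominal level 5%. As in [4], $\rho_2^{12}$ is the intra-subject ICC and $\rho_0^1,\rho_0^2,\rho_0^{12}$ are within-period ICCs. Between-period ICCs are 0.5 times the within-period values (0.8 times in the last row).

| $\rho_2^{12}$ | $(\rho_0^1,\rho_0^2,\rho_0^{12})$ | $I$ | $N$ | $h$ | Joint gain (%) | Protected gain (%) | Share | Rejection, rise (%) | Rejection, fall (%) |
|---|---|---|---|---|---|---|---|---|---|
| 0.2 | (0.02, 0.10, 0.01) | 12 | 25 | 0.38 | 0.10 | 0.07 | 0.70 | 4.7 | 5.4 |
| 0.2 | (0.10, 0.02, 0.01) | 12 | 25 | 0.33 | 0.05 | 0.03 | 0.60 | 5.4 | 4.7 |
| 0.2 | (0.20, 0.02, 0.01) | 20 | 18 | 0.22 | 0.11 | 0.06 | 0.58 | 5.4 | 4.6 |
| 0.8 | (0.02, 0.02, 0.01) | 12 | 16 | 0.55 | 0.45 | 0.28 | 0.62 | 7.6 | 3.2 |
| 0.8 | (0.10, 0.02, 0.01) | 20 | 13 | 0.62 | 4.19 | 2.59 | 0.62 | 18.0 | 0.9 |
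| 0.8 | (0.20, 0.20, 0.10) | 8 | 10 | 0.82 | 0.28 | 0.21 | 0.73 | 5.9 | 4.2 |
| 0.2 | (0.05, 0.20, 0.09) | 20 | 20 | 0.30 | 10.95 | 7.88 | 0.72 | 2.3 | 9.8 |

The protected and separate tests reject with probability exactly 5% in every row. In the fifth row, the joint analysis has under 2% more information than the protected analysis, yet its rejection rate reaches 18%.

## 6 Discussion

Joint modelling of co-primary outcomes makes the test for each endpoint depend on the effect curves of the others. In the standard design, we showed that whenever the MLMM gains any precision, its IU-test can lose all control of the type I error. Deleting the intervention-period data of the other endpoints restores control and keeps at least half of the gain. No test with the same protection is more powerful for the target endpoint. In practice, we suggest computing $F(\lambda)/F(0)$ during planning. If it is close to one, as in most rows of Table 2, separate analyses lose little. Otherwise, the protected analysis recovers much of the difference.

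Our efficiency results have several limits. They assume equal cluster-period sizes and exchangeable between-period correlation, and we make no claim that the constant one half extends to decaying correlations. They do not include the small-sample cost of estimating variance components. They compare endpoint-specific precision, whereas the power of the IU-test also depends on the correlations in (4). Finally, we took the effect on the target endpoint to be constant under the alternative. This does not affect the type I error, but it does affect power and interpretation. It would be of interest to find the corresponding sharp shares for time-averaged effects.

## Appendix A: Proof of Theorem 1

Let $\mathcal P\subset\mathbb R^{IT}$ be the space of period effects. Let $\tilde X$ be $X$ minus its period means, and put $\ddot X=\tilde X-K\xi/T$. Then

$$
K^\top\tilde X=\xi,\qquad K^\top\ddot X=0,\qquad \|\ddot X\|^2=a,\qquad \|\tilde X\|^2=a+b.
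$$

**Reduction.** Let $Y_l=(\bar Y_{ijl})\in\mathbb R^{IT}$, and let $Z$ be the $IT\times(L-1)$ matrix with rows $(Q\bar Y_{ij})^\top$. The pair $(Y_l,Z)$ is an invertible linear function of the data. Since $\mathbb EY_l\in\mathcal N$, the expected columns of $Z$ range freely over $\mathcal N$, whatever the value of $\mathbb EY_l$.

As in [15], factor the likelihood into the laws of $\Pi Z$, of $Y_l$ given $\Pi Z$, and of $(\mathbf I-\Pi)Z$ given both. The first factor has no unknown parameter. The third has an unrestricted intercept, which absorbs its dependence on $\mathbb EY_l$. The maximum likelihood estimator of $\delta_l$ is therefore determined by the second factor.

**Conditional law.** Since $K\mathbf 1\in\mathcal P$, we have $C\mathbf 1=0$ and may take $\mathbf 1/\sqrt I$ as one of the $f_\nu$. The vectors $u_{(\nu)}=\sum_if_{\nu i}u_i$ are independent $N_L(0,\Sigma)$. The vectors $\Pi Kf_\nu$ are orthogonal, with squared lengths $x_\nu$. Hence

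$$
z_\nu:=Z^\top\Pi Kf_\nu=x_\nu Qu_{(\nu)}+\text{error},
$$

where the errors are independent $N_{L-1}(0,x_\nu QAQ^\top)$. The remainder of $\Pi Z$ is independent noise. Given $\Pi Z$, the $l$th coordinates of the $u_{(\nu)}$ are thus independent normal, with means $\kappa(x_\nu)^\top z_\nu$ and variances $\tau^2(x_\nu)$.

Because $QAe_l=0$, the errors $\epsilon_{ijl}$ are independent of $Z$ and of the cluster effects. The conditional covariance $V_*$ of $Y_l$ therefore has eigenvalue $1/g(x_\nu)$ on $Kf_\nu$, and eigenvalue $A_{ll}$ on the orthogonal complement of the range of $K$.

**Estimator.** The space $\mathcal P$ is spanned by $K\mathbf 1$ and by vectors in that complement, so $V_*\mathcal P=\mathcal P$. Eliminating the period effects therefore replaces $X$ by $\tilde X$. The information is

$$
\tilde X^\top V_*^{-1}\tilde X=\frac a{A_{ll}}+\frac1T\sum_\nu(f_\nu^\top\xi)^2g(x_\nu)=\int F\,d\mu_{\mathcal N},
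$$

and the estimator satisfies

$$
\mathcal I_{\mathcal N}\,\hat\delta_l=\frac{\ddot X^\top Y_l}{A_{ll}}+\sum_\nu(f_\nu^\top\xi)\,g(x_\nu)\Big\{\frac{(Kf_\nu)^\top Y_l}T-\kappa(x_\nu)^\top z_\nu\Big\}.\tag{A1}
$$

In a normal linear model with known covariance, this estimator has minimum variance among all unbiased estimators. The Mahalanobis distance from a mean vector with effect $\delta_l>0$ to the null subspace is $\delta_l\mathcal I_{\mathcal N}^{1/2}$. Applying the Neyman–Pearson lemma against the nearest null point gives the power bound, which the Wald test attains.

**Special cases.** For the separate analysis, $C=0$. For the joint analysis,

$$
C=T(\mathbf I-\mathbf 1\mathbf 1^\top/I)-\xi\xi^\top/(a+b),
$$

so $C\xi=\lambda\xi$. The two distributions $\mu_{\mathcal N}$ are thus point masses at $0$ and $\lambda$. ∎

**Lemma 1.** *Let $\phi(y)=y/(1+y)$. There are $\eta_k\ge0$ and $\vartheta_k>0$ such that*

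$$
g(x)=g(0)+\sum_{k=1}^{L-1}\eta_k\,\phi(\vartheta_kx),\qquad g(0)+\sum_k\eta_k\le\frac1{A_{ll}}.
$$

*All $\eta_k$ vanish if and only if $v=0$.*

*Proof.* Put $P=QAQ^\top$ and $B=Q\Sigma Q^\top-Tg(0)vv^\top$. The matrix $Q\Sigma Q^\top-vv^\top/\Sigma_{ll}$ is the conditional covariance of $Qu_i$ given $u_{il}$, so it is positive definite. Since $Tg(0)<1/\Sigma_{ll}$, $B$ is also positive definite. For $x>0$, the Sherman–Morrison formula gives

$$
g(x)=g(0)+Tg(0)^2\,v^\top(P/x+B)^{-1}v.
$$

Diagonalizing $P^{-1/2}BP^{-1/2}$, with eigenvalues $\vartheta_k$, gives the representation and the last assertion. Since $\tau^2(x)\ge0$, we have $g(x)\le1/A_{ll}$, and letting $x\to\infty$ gives the bound. ∎

## Appendix B: Proof of Theorem 2

Consider an evenly stepped design with $n$ clusters per sequence. Then $\|\xi\|^2=nS(S^2-1)/12$ and

$$
a+b=\sum_{q=1}^{S-1}\frac{nq(S-q)}S=\frac{n(S^2-1)}6,
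$$

so $\lambda=T-S/2$. In the standard design this gives

$$
\lambda=\frac{S+2}2,\qquad b=\frac{nS(S-1)}{12},\qquad \frac ab=\frac{S+2}S.
$$

For the joint analysis, put $H=\Pi K\xi=K\xi-(T-\lambda)\tilde X$. In the standard design, $\bar X_{\cdot j}=(j-1)/S$, and therefore

$$
H_{ij}=\begin{cases}j/2-c_i,&X_{ij}=1,\\ (S+j)/2-c_i,&X_{ij}=0.\end{cases}\tag{B1}
$$

Within every period, $H$ sums to zero over the intervention cells and over the control cells.

**Bias.** Under $H_{0l}$, the terms of (A1) written in terms of $Y_l$ have mean zero. It follows that

$$
\mathbb E\hat\delta_l^{\rm joint}=-\frac{g(\lambda)}{F(\lambda)}\,\kappa(\lambda)^\top\,\mathbb E(Z^\top H),
$$

where the entry of $\mathbb E(Z^\top H)$ for endpoint $k$ is the sum of $H_{ij}\theta_k(j-c_i)$ over intervention cells.

Write $\theta_k$ as $\theta_k(1)$ plus its increments. The constant contributes nothing. In a period with $q\ge e$ sequences under intervention, the sum of $H_{ij}$ over cells with exposure time above $e$ is

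$$
n\sum_{c=1}^{q-e}\Big(\frac{q+1}2-c\Big)=\frac{ne(q-e)}2.
$$

Summing over $q\le S$ gives $ne(S-e)(S-e+1)/4$. Dividing by $b\lambda=n(S-1)S(S+2)/24$ gives the stated weights.

**Type I error.** If the gain is positive, then $v\ne0$, so $\kappa(\lambda)$ has a nonzero entry for some endpoint $k$. Give every endpoint other than $l$ the constant effect $M^2$, with $M>1$. Add $\pm M\,\mathbb I(e>1)$ to the effect on endpoint $k$, choosing the sign that makes the bias positive.

The joint estimator is linear in the data and unbiased for constant effects. Its $l$th coordinate therefore has mean equal to a positive multiple of $M$, and its other coordinates have means $M^2+O(M)$. Its covariance does not depend on $M$. Hence the rejection probability tends to one as $M\to\infty$.

For estimated covariances, fix $M$ and divide these effects by $\sqrt n$. The law of the known-covariance Wald statistics then does not depend on $n$. The data laws are contiguous to those with no effects, because the Mahalanobis distance between their means is bounded. The covariance estimators thus remain consistent. The coefficients in (A1) are continuous in $(A,\Sigma)$, so the estimated Wald statistics have the same limiting law. Now let $M\to\infty$. ∎

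## Appendix C: Proof of Theorem 3

For each step $s$, define $f_s\in\mathbb R^I$ by

$$
f_{si}=\omega_s^{1/2}\Big\{\frac{\mathbb I(c_i=s)}{n_s}-\frac{\mathbb I(c_i>s)}{r_{s+1}}\Big\}.
$$

These Helmert contrasts form an orthonormal basis of the vectors that are constant within sequences and sum to zero. In this basis,

$$
\tilde X_{ij}=\sum_s\omega_s^{1/2}d_{sj}f_{si},\qquad \xi=\sum_s\omega_s^{1/2}m_sf_s.
$$

Consider a vector that is constant within each sequence-period. The protected projection $\Pi$ sets its intervention cells to zero and centers its control cells within each period.

We apply this to $Kf_s$. In a period $j\le s$, the control clusters include the support of $f_s$, and $f_s$ sums to zero, so the entries are unchanged. In a period $j>s$, $f_s$ is constant on the control clusters, so the entries become zero. Hence

$$
(\Pi Kf_s)_{ij}=f_{si}\,\mathbb I(j\le s),\qquad Cf_s=sf_s.
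$$

Thus $\mu_{\mathcal N}$ has mass $\omega_sm_s^2/\|\xi\|^2=p_s$ at $s$. Substitution in (A1) gives

$$
\mathcal I^{\rm prot}\hat\delta_l^{\rm prot}=\sum_s\omega_s^{1/2}\sum_if_{si}G_{is}=\sum_s\omega_s\Delta_s.
$$

Equation (4) follows from the orthonormality of the $f_s$.

Deleting observations is equivalent to giving each of them its own free mean. Enlarging $\mathcal N$ in this way on the intervention cells leaves every $\Pi Kf_s$ unchanged, and so leaves (A1) unchanged. ∎

## Appendix D: Proofs of Theorems 4 and 5

**A two-endpoint family.** Take $l=1$, $A=\mathbf I_2$, $\Sigma_{11}=t$, $\Sigma_{22}=t'$ and $\Sigma_{12}=\rho\sqrt{tt'}$, with $0<\rho<1$. Further endpoints may be added independently of these two. Lemma 1 then has a single nonzero term, with

$$
g(0)=\frac1{1+Tt},\qquad g(\infty)=\frac1{1+Tt(1-\rho^2)},\qquad \vartheta=t'\Big(1-\frac{\rho^2Tt}{1+Tt}\Big).\tag{D1}
$$

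All values $0<g(0)<g(\infty)<1$ and $\vartheta>0$ can occur together.

If $t=t'\to0$, the endpoints can be given common ICCs, and $\vartheta\to0$. The share retained by an analysis with projection $\Pi$ then satisfies

$$
\frac{\int\phi(\vartheta x)\,d\mu_{\mathcal N}}{\phi(\vartheta\lambda)}\ \longrightarrow\ \frac1\lambda\int x\,d\mu_{\mathcal N}=\frac{\|\Pi K\xi\|^2}{\|H\|^2},\tag{D2}
$$

where $H=K\xi-(T-\lambda)\tilde X$ and we used $\|H\|^2=\lambda\|\xi\|^2$.

**Proof of Theorem 4(i).** Let $J$ have distribution $(p_s)$, and write $J=t_0-1+J_0$. At $s=t_0-1+j$, we have $\omega_s=n(S-j)/(S-j+1)$ and $m_s=(S-j+1)/2$. Therefore

$$
\Pr(J_0=j)=\binom{S+1-j}2\Big/\binom{S+1}3,\qquad j=1,\dots,S-1.
$$

This is the law of the smallest of three numbers drawn without replacement from $\{1,\dots,S+1\}$. Summing tail probabilities gives

$$
\mathbb EJ_0=\frac{\binom{S+2}4}{\binom{S+1}3}=\frac{S+2}4,\qquad
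\mathbb E\binom{J_0+1}2=\frac{\binom{S+3}5}{\binom{S+1}3}=\frac{(S+2)(S+3)}{20}.
$$

Hence $\mathbb EJ_0^2/\mathbb EJ_0=(2S+1)/5\le S/2$. Since $\mathbb EJ\ge\mathbb EJ_0$,

$$
\frac{\mathbb EJ^2}{\mathbb EJ}=\mathbb EJ+\frac{\operatorname{var}J_0}{\mathbb EJ}\le t_0-1+\frac{\mathbb EJ_0^2}{\mathbb EJ_0}\le t_0-1+\frac S2\le\lambda.
$$

By the Cauchy–Schwarz inequality, for every $\vartheta>0$,

$$
\mathbb E\phi(\vartheta J)\ge\frac{\vartheta(\mathbb EJ)^2}{\mathbb E\{J(1+\vartheta J)\}}\ge\frac{\vartheta\,\mathbb EJ}{1+\vartheta\lambda}=\frac{\mathbb EJ}\lambda\,\phi(\vartheta\lambda).
$$

Applying this to each term in Lemma 1 gives

$$
\mathbb EF(J)-F(0)\ge\frac{\mathbb EJ}\lambda\{F(\lambda)-F(0)\}.
$$

Since $\mathbb EJ=t_0+(S-2)/4$ and $\lambda=t_0+t_1+(S-2)/2$, this is the stated inequality. By (D2), the constant cannot be improved. ∎

**Proof of Theorem 4(ii).** By Lemma 1,

$$
F(x)=F_0+b\sum_k\eta_k\{1+\phi(\vartheta_kx)\},\qquad F_0\ge\frac{a-b}{A_{ll}}>0.
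$$

It therefore suffices to bound $\{1+\mathbb E\phi(\vartheta J)\}/\{1+\phi(\vartheta\lambda)\}$ from below.

Take $S+1$ independent uniform variables on $(0,1)$. Let $W$ be the smallest of the first three, so that $W$ has density $3(1-w)^2$. Its rank among all $S+1$ variables has the law of $J$, and we identify the two. Ranks are independent of order statistics, so

$$
\mathbb E(W\mid J)=\frac J{S+2}=\frac J{2\lambda}.
$$

With $y=2\lambda\vartheta$, Jensen's inequality gives

$$
\frac{1+\mathbb E\phi(\vartheta J)}{1+\phi(\vartheta\lambda)}\ge\frac{1+\mathbb E\phi(yW)}{1+\phi(y/2)}.\tag{D3}
$$

The right side is the function minimized in the theorem. It is continuous, is below one because $\mathbb EW=1/4$, and tends to one as $y\to0$ or $y\to\infty$. Its minimum is thus attained, and the inequality follows.

For sharpness, let $g(0)\to0$ and $g(\infty)\to1$ in (D1), with $2\lambda\vartheta$ equal to a minimizing $y$. Then let $S\to\infty$, so that $a/b\to1$ and $J/(2\lambda)\to W$ in distribution. The ratio $\mathcal I^{\rm prot}/\mathcal I^{\rm joint}$ tends to $\mathrm{RE}^*$.

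Finally, the Cauchy–Schwarz inequality gives

$$
\mathbb E\phi(yW)\ge\frac{y\,[\mathbb E\{W(1-W)\}]^2}{\mathbb E\{W(1-W)^2(1+yW)\}}=\frac{y\,(3/20)^2}{1/10+y/35}=\frac{63y}{280+80y}.
$$

The right side of (D3) exceeds $0.85$ whenever this bound exceeds $(0.7y-0.3)/(2+y)$. That condition is $7y^2-46y+84>0$, which holds for all $y$ because $46^2<4\cdot7\cdot84$. ∎

**Proof of Theorem 5(i).** Write $H=H^0+H^1$, with the two parts supported on the control and intervention cells respectively. From (B1),

$$
\|H^0\|^2=\|H^1\|^2=n\sum_{q=1}^S\frac{q(q^2-1)}{12}=\frac{n(S-1)S(S+1)(S+2)}{48}.
$$

The exposure-time regressor is $X_{ij}(j-c_i)=H^1_{ij}+jX_{ij}/2$. Its residual after projection on $\mathcal P$ and $X$ is $H^1+D$, where $D_{ij}=(j-1-S/2)\tilde X_{ij}/2$.

The vector $D$ depends only on period and intervention status, so it is orthogonal to $H^0$ and $H^1$. Moreover,

$$
\|D\|^2=\frac n{4S}\sum_{q=0}^Sq(S-q)\Big(q-\frac S2\Big)^2=\frac{n(S^2-1)(S^2-4)}{480}=\frac{S-2}{10S}\,\|H^1\|^2.
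$$

For the linear analysis, $\Pi K\xi$ is the residual of $H$ after projection on $H^1+D$. The limit (D2) is therefore

$$
1-\frac{\|H^1\|^4}{\|H\|^2(\|H^1\|^2+\|D\|^2)}=1-\frac{5S}{11S-2}=\frac{6S-2}{11S-2}.\qquad\blacksquare
$$

**Proof of Theorem 5(ii).** Let $\mathcal C_0$ and $\mathcal C_1$ be the spaces of vectors that sum to zero in every period and are supported on the control cells and the intervention cells, respectively. They are orthogonal to each other, to $\mathcal P$ and to $X$. The squared lengths of the projections of $K\xi$ on them thus sum to at most $\|H\|^2$.

If $n_s=n_{T-s}$, reversing time and exchanging the two conditions maps the design to itself and changes the sign of $\xi$. The two lengths are then equal. By Appendix C, the projection on $\mathcal C_0$ is $\Pi K\xi$ for the protected analysis. The limit (D2) is therefore at most $1/2$. ∎

## Appendix E: Proof of Theorem 6

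(i) Condition on all potential outcomes. For a cluster with $c_i\ge s$, the score $G_{is}$ involves only endpoint $l$ and the outcomes of control periods $j\le s$. Under the hypotheses, its value does not depend on which sequence $c_i\ge s$ the cluster receives.

Now condition on the membership of all sequences before $s$. This determines the earlier ranks and the set of remaining clusters. Sequence $s$ is then uniformly distributed over the $M_s$ possible subsets, so $R_s$ is conditionally uniform on $\{1,\dots,M_s\}$. The ranks are therefore independent and uniform, and the test has level $\alpha$.

(ii) The test uses no intervention-period data from the other endpoints, so we may set their effects to zero. By conditioning on the working matrices and passing to subsequences, we may treat them as a convergent nonrandom sequence.

First let $\delta_l=0$. At each step, the scores are independent and identically distributed normal variables whose variance converges to the true $\iota_s>0$. For two such samples with sizes of the same order, the permutation distribution function of the standardized mean difference converges uniformly to $\Phi$ in probability [16]. Hence

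$$
\Phi^{-1}\Big(\frac{R_s}{M_s+1}\Big)=\Big(\frac{\omega_s}{\iota_s}\Big)^{1/2}\Delta_s+o_p(1).
$$

Replacing the working matrices by the true ones changes the right side by $o_p(1)$. Since $\sum_s\omega_s\iota_s=\mathcal I^{\rm prot}$, we obtain

$$
Z_l^*=(\mathcal I^{\rm prot})^{1/2}\,\hat\delta_l^{\rm prot}+o_p(1).
$$

The alternatives with $\delta_l=O(I^{-1/2})$ are contiguous to the null, so this expansion also holds under them. Thus $Z_l^*$ converges in distribution to $N(\zeta,1)$. Every $M_s$ tends to infinity, so the reference distribution converges to $N(0,1)$ and the critical value converges to $z_{1-\alpha}$. ∎
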